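\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}

\title{Identifying Mixtures of Hypergraph Laplacians\\ by Comparing Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of hypergraph Laplacians controls many pairwise couplings with a few weights, and these weights can be interpreted only if the operator determines them. Wu et al.\ describe the couplings of such a mixture and prove that its weights are identifiable, by expanding it into edge Laplacians and finding a triangular submatrix of a co-membership matrix. We give a shorter proof of their full theorem, with no auxiliary lemma and no rank argument. Zero row sums reduce the operator to its off-diagonal entries. After their common part is canceled, two equal mixtures must cover the same pairs with disjoint sets of components, which the hypothesis rules out. The proof leaves one of the two original assumptions unused. It also gives the weakest condition on the supports alone that guarantees identifiability, and this condition covers sensor networks for which no invertible triangular submatrix of full size exists.
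\end{abstract}

\section{Introduction}
\label{sec:intro}

When a traffic sensor is silent for a long time, its readings have to be inferred from related sensors. The method MoHL of \citet{wu2026} encodes these relations by overlapping groups. It forms one Laplacian from the groups of each size and one from the road graph, and it learns a nonnegative weight for each. The main theorem of that paper, its Theorem~1, describes the resulting operator. It gives the coupling of every pair, decides which pairs always share a coupling, and states when the operator determines the weights. The paper's Bayesian and risk results are separate statements and are not our subject.

The original proof is elementary, but it passes through two auxiliary representations. To find the couplings, it splits each group into edge Laplacians and reassembles them into a graph. To identify the weights, it builds a matrix with one row per coupled pair and proves that this matrix has full column rank.

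Neither representation is needed. A Laplacian has zero row sums, so its off-diagonal entries determine it. The component adjacencies are nonnegative, so a positive combination of them couples exactly the pairs that at least one of them couples. Identifiability then follows from comparing two sets of pairs.

\paragraph{Contributions.}
\textbf{(1) A shorter proof.} All three parts of the theorem follow directly from the definitions, in a few lines each (Appendix~\ref{app:main}). \textbf{(2) Weaker hypotheses.} The argument drops one assumption of the theorem and yields an exact criterion in terms of supports. \textbf{(3) A case beyond triangularity.} A five-sensor instance of MoHL meets this criterion, although the triangular argument fails on it under every ordering of rows and columns.

\section{Related Work}
\label{sec:related}

\paragraph{Clique expansion.} The unnormalized hypergraph Laplacian goes back to \citet{bolla1993}, and its equality with the Laplacian of a weighted graph is well known \citep{agarwal2006}. \citet[Appendix~A.1]{gailhard2024} verify this equality by computing the off-diagonal entries and then the diagonal ones. We use the same off-diagonal computation, and standard row-sum reasoning makes the second computation unnecessary.

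\paragraph{Identifiability of Laplacian weights.} When each edge has its own parameter, that parameter can be read from one off-diagonal entry; \citet{dey2026} uses this for matrix-valued weights. In MoHL several parameters contribute to one entry. The only earlier proof we know for this model is that of \citet{wu2026}. We keep their argument for part~(ii), and the pairs that we use in part~(iii) are those supplied by their hypothesis.

\paragraph{Equal unions and sign patterns.} Splitting a linear dependence into its positive and negative parts, and then comparing supports, is the classical way to find two disjoint subfamilies of sets with the same union; see \citet{tverberg1971}, \citet{lindstrom1972} and \citet{jacobs2000} for this problem and its extensions. Matrices whose sign pattern forces linear independence are called $L$-matrices \citep{klee1984}, and Theorem~\ref{thm:support} below is the nonnegative case of their known characterization, stated for Laplacians. These ideas are not ours. Our contribution is to apply them to the MoHL theorem, and we prove everything that we use.

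\section{Problem Statement and Preliminaries}
\label{sec:setup}

\subsection{Graph and hypergraph Laplacians}

\paragraph{Graphs and groups.} An \emph{adjacency} on the sensors $\{1,\dots,N\}$ is a symmetric nonnegative matrix $B$ with zero diagonal. Its Laplacian is $D_B-B$, where $D_B:=\operatorname{diag}(B\1)$, and its \emph{support} is the set of pairs $\{i,j\}$ with $B_{ij}>0$. A group $e$ of sensors, with indicator vector $\1_e$, has order $|e|$ and Laplacian
\begin{equation}
P_e:=\operatorname{diag}(\1_e)-\frac{1}{|e|}\,\1_e\1_e^\top .
\label{eq:Pe}
\end{equation}

\paragraph{Mixture operator.} Let $A\ne0$ be the prior adjacency, and let $\Hcal_s$ be any family of groups of order $s$, for $s=2,\dots,S$. As in \citet{wu2026}, empty orders are omitted throughout, so the components are indexed by $\Kcal:=\{0\}\cup\{s:\Hcal_s\ne\emptyset\}$. For weights $\alpha=(\alpha_k)_{k\in\Kcal}\ge0$, the mixture is
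\begin{equation}
L_S(\alpha):=\frac{\alpha_0}{\rho_0}\,(D_A-A)+\sum_{s\ge2}\frac{\alpha_s}{\rho_s}\sum_{e\in\Hcal_s}P_e .
\label{eq:mixture}
\end{equation}
MoHL takes $\rho_k$ to be the largest eigenvalue of the matrix that it scales. We use only that $\rho_k>0$.

\subsection{Problem statement}

\begin{problem}[Reading the mixture]
Express $L_S(\alpha)$ through pairwise couplings, determine which pairs always have equal couplings, and give conditions under which $L_S(\alpha)$ determines $\alpha$.
\end{problem}

\paragraph{Notation.} For $i\ne j$, let $K^{(s)}_{ij}$ be the number of groups in $\Hcal_s$ that contain both $i$ and $j$, and set $K^{(s)}_{ii}:=0$. The \emph{co-membership vector} of a pair is $\varphi(i,j):=(A_{ij},K^{(2)}_{ij},\dots,K^{(S)}_{ij})$. The component adjacencies are
\begin{equation}
A_0:=A/\rho_0,\qquad A_s:=K^{(s)}/(s\rho_s).
\label{eq:components}
\end{equation}
We write $E_k$ for the support of $A_k$, which is nonempty, and $E(I):=\bigcup_{k\in I}E_k$ for $I\subseteq\Kcal$. Thus $E_0$ is the set of prior edges, and $E_s$ is the set of pairs that lie in a group of order $s$.

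\section{Identifiability by Comparing Supports}
\label{sec:method}

\subsection{The structure theorem}

\paragraph{Couplings and weights.} We first state the theorem with its original hypotheses and conclusions.

\begin{theorem}[Structure and identifiability; \citealp{wu2026}]
\label{thm:main}
\textnormal{(i)} For every $\alpha\ge0$, we have $L_S(\alpha)=D_{A(\alpha)}-A(\alpha)$ with $A(\alpha):=\sum_{k\in\Kcal}\alpha_kA_k$, that is,
\begin{equation}
A(\alpha)_{ij}=\frac{\alpha_0}{\rho_0}\,A_{ij}+\sum_{s\ge2}\frac{\alpha_s}{s\rho_s}\,K^{(s)}_{ij},\qquad i\ne j .
\label{eq:coupling}
\end{equation}
\textnormal{(ii)} Two pairs satisfy $A(\alpha)_{ij}=A(\alpha)_{i'j'}$ for all $\alpha\ge0$ exactly when $\varphi(i,j)=\varphi(i',j')$.
\textnormal{(iii)} Suppose that some prior edge lies outside all groups, and that for each nonempty order $s$ some pair of $E_s$ is neither a prior edge nor contained in a group of smaller order. Then $\alpha\mapsto L_S(\alpha)$ is injective.
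\end{theorem}

The idea behind (iii) is cancellation. If two mixtures are equal, subtracting their common part leaves each component on at most one side. The two sides still couple the same pairs. But the highest remaining component couples a pair that the other side cannot reach, so no component remains. The complete proof is in Appendix~\ref{app:main}.

\paragraph{Comparison with the original proof.} Table~\ref{tab:compare} lists the steps of both proofs. Since the original is already elementary, the saving is in length and in the objects that a reader must track. The edge Laplacians, the expansion lemma, the co-membership matrix and its rank all disappear, and no cited result takes their place.

\begin{table}[ht]
\centering\small
\caption{\textbf{Steps in the two proofs of Theorem~\ref{thm:main}.}}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Part & \citet{wu2026} & This paper\\
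\midrule
(i) & Expand $P_e$ into edge Laplacians by a lemma; exchange two sums; reassemble by a second identity; apply linearity. & Compare row sums and off-diagonal entries.\\
\addlinespace
(ii) & Test one weight at a time. & The same.\\
\addlinespace
(iii) & Form the matrix $\Phi$ of co-membership vectors; reorder its columns; select rows; check triangularity; deduce full column rank; undo the scaling. & Cancel the common part; compare supports at one pair.\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{What the proof needs}

\paragraph{Redundant assumptions.} The hypothesis of (iii) distinguishes the prior graph from the groups twice. It asks for a prior edge outside the groups and for group pairs outside the prior graph. Either requirement can be dropped.

\begin{corollary}[Two weaker hypotheses]
\label{cor:weaker}
Suppose that each nonempty order $s$ has a pair $q_s\in E_s$ contained in no group of smaller order. Then $\alpha\mapsto L_S(\alpha)$ is injective if \textnormal{(a)} no $q_s$ is a prior edge, or \textnormal{(b)} some prior edge lies outside all groups.
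\end{corollary}

\paragraph{The exact condition on supports.} Corollary~\ref{cor:weaker} could also be extracted from the triangular argument. Cancellation goes further, because it does not require the components to be ordered.

\begin{theorem}[Support criterion]
\label{thm:support}
For nonempty sets of pairs $(E_k)_{k\in\Kcal}$, the following are equivalent.
\textnormal{(a)} $E(I)\ne E(J)$ for all disjoint nonempty $I,J\subseteq\Kcal$.
\textnormal{(b)} For every choice of adjacencies $B_k$ with supports $E_k$, the map $\alpha\mapsto\sum_k\alpha_k(D_{B_k}-B_k)$ is injective on $\alpha\ge0$.
\end{theorem}

With $B_k=A_k$, condition (a) gives identifiability of the MoHL weights. The converse says that no weaker condition on the supports works for all positive edge weights.

\section{Examples}
\label{sec:examples}

Both examples follow the discovery rule of MoHL. Given symmetric affinities $C_{ij}$, each sensor forms a group of order $s$ with its $s-1$ strongest neighbors, provided that its affinities to them are all at least $c_{\min}$. Repeated groups count once. We take $c_{\min}=1/2$ and abbreviate $\{1,2\}$ to $12$.

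\paragraph{Identifiability without triangularity.} Let $N=5$ and $S=3$, with $C_{12}=C_{45}=0.9$, $C_{23}=0.8$, $C_{13}=0.7$ and all other affinities zero. Then $\Hcal_2=\{12,23,45\}$ and $\Hcal_3=\{123\}$. Let the prior graph have the unit edges $13$ and $45$, so that
\[
E_0=\{13,45\},\qquad E_2=\{12,23,45\},\qquad E_3=\{12,13,23\}.
\]
Both assumptions of Theorem~\ref{thm:main}(iii) fail. Moreover, every coupled pair belongs to exactly two supports, so every row of $\Phi$ has two nonzero entries. An invertible triangular matrix has a row with only one, so no reordering of $\Phi$ contains such a matrix of size $3\times3$.

Theorem~\ref{thm:support} still applies. The three supports are distinct proper subsets of $\{12,13,23,45\}$, and any two of them cover this set, so condition (a) holds. As a check, $(\rho_0,\rho_2,\rho_3)=(2,\tfrac32,1)$, and the couplings $x=A(\alpha)_{12}$, $y=A(\alpha)_{13}$ and $z=A(\alpha)_{45}$ give
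\[
\alpha_0=y+z-x,\qquad \alpha_2=\tfrac32(x+z-y),\qquad \alpha_3=\tfrac32(x+y-z).
\]

\paragraph{Failure of identifiability.} Let $N=S=4$, with $C_{12}=C_{34}=0.9$, $C_{13}=C_{24}=0.8$ and $C_{14}=C_{23}=0.75$. Then $\Hcal_3$ consists of all four triples and $\Hcal_4=\{1234\}$. Each pair lies in two triples, so comparing off-diagonal entries and row sums gives $\sum_{e\in\Hcal_3}P_e=\tfrac83P_{1234}$. After scaling, the two components coincide, and the operator depends on $\alpha_3$ and $\alpha_4$ only through their sum. The discovery rule alone therefore does not ensure identifiability.

\section{Conclusion}

The structure theorem for mixtures of hypergraph Laplacians rests on two facts: Laplacians have zero row sums, and the support of a sum of nonnegative matrices is the union of their supports. Using them directly shortens the proof, removes an assumption and extends the conclusion beyond triangular patterns of co-membership.

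These results concern recovery from an exactly known operator. Accuracy under noise also depends on the sizes of the couplings, and bounding it for groups discovered from data is a natural next question.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Part (i).} Since $P_e\1=\1_e-\1_e=0$, both $L_S(\alpha)$ and $D_{A(\alpha)}-A(\alpha)$ have zero row sums, so it suffices to compare them off the diagonal. There $(P_e)_{ij}$ is $-1/|e|$ if $i,j\in e$ and $0$ otherwise, so both entries equal $-A(\alpha)_{ij}$.

\emph{Part (ii).} By \eqref{eq:coupling}, equal co-membership vectors give equal couplings. For the converse, let $\alpha$ run through the standard basis vectors.

\emph{Part (iii).} Let $L_S(\alpha)=L_S(\alpha')$, and put $I:=\{k:\alpha_k>\alpha'_k\}$ and $J:=\{k:\alpha_k<\alpha'_k\}$. By (i), $A(\alpha)=A(\alpha')$, that is,
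\begin{equation}
\sum_{k\in I}(\alpha_k-\alpha'_k)\,A_k=\sum_{k\in J}(\alpha'_k-\alpha_k)\,A_k .
\label{eq:cancel}
\end{equation}
The coefficients are positive and the matrices nonnegative, so taking supports gives $E(I)=E(J)$. If $\alpha\ne\alpha'$, let $k$ be the largest index in $I\cup J$. Some pair of $E_k$ lies in no $E_l$ with $l<k$: for $k\ge2$ by hypothesis, and for $k=0$ because $A\ne0$. This pair belongs to exactly one of $E(I)$ and $E(J)$, a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:weaker}}

\begin{proof}
The proof of Theorem~\ref{thm:main}(iii) used only (a). Under (b), order the indices as $2,3,\dots,S,0$. Each $E_k$ again has a pair that lies in no earlier support, so the same proof applies with $k$ the last index of $I\cup J$ in this order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}

\begin{proof}
\emph{(a) implies (b).} Suppose that $\alpha$ and $\alpha'$ give the same operator, and define $I$ and $J$ as above. The off-diagonal entries give \eqref{eq:cancel} with $B_k$ in place of $A_k$, so $E(I)=E(J)$. By (a), one of $I$ and $J$ is empty. Since every $E_k$ is nonempty, the other is empty too, and $\alpha=\alpha'$.

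\emph{(b) implies (a).} Suppose that $E(I)=E(J)=U$ for disjoint nonempty $I$ and $J$. For $k\in I$, let $B_k$ give each pair $q\in E_k$ the weight $1/|\{l\in I:q\in E_l\}|$. Define $B_k$ for $k\in J$ in the same way with $J$ in place of $I$, and use unit weights on the remaining supports. Then $\sum_{k\in I}B_k$ and $\sum_{k\in J}B_k$ both equal the adjacency with unit weights on $U$. The indicator vectors of $I$ and $J$ are therefore distinct weight vectors with the same operator, and (b) fails.
\end{proof}

\paragraph{Scope.} Condition (a) is necessary for injectivity under \emph{all} edge weights on the given supports, but a particular choice of weights can be identifiable without it. For $N=3$, $S=2$ and $\Hcal_2=\{12,23\}$, let the prior graph have just the edges $12$ and $23$, with weights $1$ and $2$. Then $E_0=E_2$, yet $A_0$ and $A_2$ are not proportional, so the operator determines both mixture weights.

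\end{document}
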